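# Recognising a Learner from One, Two or Three Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearl's update rule increases validity and Jeffrey's update rule decreases divergence. Both laws can be checked by an outsider who sees only the evidence and the predictions. We ask how hard it is for such an outsider to tell whether a few observed updates come from any learner at all, classical or quantum. For one update there is a convex criterion, and classical learners suffice. Two updates can rule out all classical learners, and they capture Horn's eigenvalue problem. Our main result is that for three updates the existence of a quantum learner is undecidable. The proof starts from the case of equality in the inequality behind Jeffrey's decrease of divergence.

## 1 Introduction

We cannot look inside someone's head, but we can ask for a prediction, supply some evidence, and ask again. Some answers are compatible with learning and others are not. This paper is about the border between the two.

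In the setting of Jacobs [10], a learner has an internal state $\sigma$ and a channel $c$, which together produce a prediction $c\gg\sigma$. Evidence changes $\sigma$, through the rule of Pearl or the rule of Jeffrey. Jacobs shows that the first rule raises the validity of the evidence and that the second lowers the Kullback–Leibler divergence between evidence and prediction; see [17] for another proof. Murk, Tan, Müller and Šafránek [16, Thm. 4] extend the decrease of divergence to learners whose internal state is a density matrix.

These laws compare the evidence with the old and the new prediction, so they can be tested without knowing $\sigma$ or $c$. It is natural to ask for all laws of this kind. Given a prediction and its responses to $k$ pieces of evidence, is there a learner that behaves in this way? The answer depends strongly on $k$.

- For $k=1$, quantum and classical learners behave alike, and a transport inequality describes what they can do (Theorem 1).
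- For $k=2$ they differ, and the possible responses encode which eigenvalues three Hermitian matrices with sum $I$ can have (Theorem 2).
- For $k=3$, no algorithm decides whether a quantum learner exists (Theorem 3). Thus the laws of Pearl and Jeffrey cannot be extended to a complete, effective list.

The third point is the main contribution.

The closest earlier work is by Buscemi [2]. He shows that quantum Bayesian forecasts may lack a classical explanation, using known separations between matrix cones and a classical framework that he credits to Fudenberg and Lanzani. When the response to every single outcome is recorded, one knows an entire matrix. Our question then becomes membership of the completely positive semidefinite cone [13]. Quantum correlations form a slice of this cone [19], and their membership problem is undecidable [11, 20]; see the discussion in [5]. Fu, Miller and Slofstra [5] even prove undecidability for correlations of a large fixed size, with algebraic entries, in the limit and commuting-operator models. Here learners are finite-dimensional, data are rational, and the number of outcomes is unbounded. The difficulty is that three updates reveal only four linear combinations of the columns of the matrix.

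We overcome this with the inequality of Friedland and Karlin [4] that is used in the appendix of [10]. When it is an equality, it forces part of the learner to consist of projections. Two updates can in this way determine a matrix algebra of any size inside the learner. That algebra then lets the third update impose arbitrarily many conditions.

Section 2 fixes notation. Sections 3, 4 and 5 treat one, two and three updates. The proof of the main result is in the appendix.

## 2 Preliminaries on learners and their records

Let $Y$ be a finite set of outcomes. All distributions have finite support, and we sometimes write them as formal sums $\sum_i r_i|x_i\rangle$. For a distribution $v$ and a real function $q$, the *validity* is $v\models q=\sum_y v(y)q(y)$. A *predicate* is a function with values in $[0,1]$. Conditioning on it gives $v|_q=v\cdot q/(v\models q)$. We abbreviate $v|_{\mathbf 1_F}$ to $v|_F$.

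A *test* is a finite family of positive semidefinite matrices with sum $I$. It is *sharp* if they are projections. A *reflection* is a Hermitian matrix with square $I$. For Hermitian matrices we use the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and its norm $\|\cdot\|$.

A (quantum) **learner** is a density matrix $\sigma$, of any finite size, with a test $(E_y)_{y\in Y}$. Its *prediction* is $v(y)=\operatorname{tr}(\sigma E_y)$, which we assume to have full support. For a predicate $q$ and a distribution $\tau$ on $Y$, the Pearl and Jeffrey updates are, as in [14, 16],
$$\sigma_P=\sum_y\frac{q(y)}{v\models q}\,\sqrt\sigma E_y\sqrt\sigma,\qquad \sigma_J=\sum_y\frac{\tau(y)}{v(y)}\,\sqrt\sigma E_y\sqrt\sigma .$$
The learner is *classical* if all its matrices are diagonal. Then $c(x)(y)=(E_y)_{xx}$ is a channel, and these are the rules $\sigma|_{c\ll q}$ and $c^\dagger_\sigma\gg\tau$ of [9, 10]. Pearl's update with $q$ is Jeffrey's update with $v|_q$, and every $\tau$ has this form. Our three theorems therefore apply to both rules.

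A **record of $k$ updates** consists of distributions $v,\tau_1,v_1,\dots,\tau_k,v_k$ on $Y$, where $v$ has full support. A learner *explains* it if it predicts $v$ at first, and predicts $v_j$ after the Jeffrey update with $\tau_j$. Each update starts from the same prior.

**Example 1.** A gambler predicts the throw of a loaded die. She then says what she would predict on hearing that the previous throw was in $F_1=\{1,2\}$, or in $F_2=\{3,4\}$. The evidence is $\tau_j=v|_{F_j}$, and her answers are
$$v=\tfrac1{48}(12,4,12,4,12,4),\quad v_1=\tfrac1{48}(18,2,9,5,9,5),\quad v_2=\tfrac1{48}(9,5,18,2,9,5).$$
We return to this record in the next two sections.

It is convenient to merge the state and the test into one family of matrices, as is standard; compare [2, 19].

**Lemma 1.** *A record is explained by a learner if and only if there are positive semidefinite matrices $A_y$, with invertible sum $S$, such that $M_{yz}=\langle A_y,A_z\rangle$ satisfies*
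$$M\mathbf 1=v,\qquad M(\tau_j/v)=v_j\quad(1\le j\le k).$$
*Classical learners correspond to diagonal $A_y$.*

**Proof.** Given a learner, take $A_y=\sigma^{1/4}E_y\sigma^{1/4}$, restricted to the range of $\sigma$. Conversely, take $\sigma=S^2$ and $E_y=S^{-1/2}A_yS^{-1/2}$, noting that $\operatorname{tr}S^2=\sum_y v(y)=1$. In both cases $M_{yz}=\operatorname{tr}(E_y\sqrt\sigma E_z\sqrt\sigma)$. ∎

From now on we take learners in this form. The matrix $M$ is symmetric, positive semidefinite and entrywise non-negative. A record prescribes $Mh$ for all $h$ in the span of $\mathbf 1$ and the $\tau_j/v$.

**Lemma 2.** *Let $B_s$ be positive semidefinite matrices with invertible sum $T$, and let $\langle B_s,B_t\rangle=0$ for $s\ne t$. Then $B_s=TP_s$ for a sharp test $(P_s)$ that commutes with $T$.*

**Proof.** Positivity gives $B_sB_t=0$ for $s\neq t$. Let $P_s$ project onto the range of $B_s$. ∎

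## 3 One update, always classical

### 3.1 Transporting the remaining error

Consider a record $v,\tau,v'$. Put $h=\tau/v$, and let $m=\tau-v'$ be the error that remains after the update. A *downhill plan* is a function $f\colon Y\times Y\to[0,\infty)$ with row sums $\max(m,0)$ and column sums $\max(-m,0)$, such that $f(y,z)>0$ implies $h(y)>h(z)$.

**Theorem 1.** *The following are equivalent.*

1. *A classical learner explains the record $v,\tau,v'$.*
2. *A quantum learner explains it.*
3. *There is a downhill plan $f$ such that, for all $u\colon Y\to\mathbb R$,*
$$\sum_{f(y,z)>0}f(y,z)\,\frac{(u(y)-u(z))^2}{h(y)-h(z)}\;\le\; v\models u^2 .$$

This is the easy case, and its ingredients are standard. The last step of the proof is the theorem of Berman and Grone [1]. It yields internal states with at most two outcomes each, a pattern also found in [18].

**Proof.** Every symmetric $M$ with $M\mathbf 1=v$ satisfies
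$$\tau(y)-(Mh)(y)=\sum_zM_{yz}\big(h(y)-h(z)\big),\qquad (v\models u^2)-u^TMu=\tfrac12\sum_{y,z}M_{yz}\big(u(y)-u(z)\big)^2. \tag{1}$$

(1 ⇒ 2) is trivial.

(2 ⇒ 3) Send the amount $M_{yz}(h(y)-h(z))$ from $y$ to $z$ whenever $h(y)>h(z)$. This flow is acyclic, and by (1) its net outflow is $m$. It therefore decomposes into flows along paths from $\{m>0\}$ to $\{m<0\}$. Let $f(y,z)$ be the total amount on paths from $y$ to $z$.

By Cauchy–Schwarz, the quotient $(u(y)-u(z))^2/(h(y)-h(z))$ for the endpoints of a path is at most the sum of these quotients over its edges. So the left side in point 3 is at most $\frac12\sum_{y,z} M_{yz}(u(y)-u(z))^2$. This is at most $v\models u^2$, by (1) and $u^TMu\ge0$.

(3 ⇒ 1) Put $M_{yz}=M_{zy}=f(y,z)/(h(y)-h(z))$ when $f(y,z)>0$. Make the other off-diagonal entries zero, and choose the diagonal so that $M\mathbf 1=v$. By (1), $Mh=v'$ and $M$ is positive semidefinite.

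Changing the sign of the coordinates in $\{m<0\}$ negates all off-diagonal entries and preserves semidefiniteness. Perron–Frobenius, applied to each connected component of the resulting matrix, gives a vector $p>0$ with $M_{yy}p_y\ge\sum_{z\ne y}M_{yz}p_z$. Hence
$$M-\sum_{f(y,z)>0}\frac{M_{yz}}{p_yp_z}\,(p_ze_y+p_ye_z)(p_ze_y+p_ye_z)^T$$
is diagonal and non-negative, where the $e_y$ are the standard basis vectors. Thus $M=\sum_x w_xw_x^T$ for non-zero, non-negative vectors $w_x$. Apply Lemma 1 with $A_y=\operatorname{diag}(w_x(y))_x$. ∎

**Example 2.** The first update in Example 1 is explained by the uniform prior on $\{0,1\}$ and the channel
$$c(0)=\tfrac1{24}(12,0,3,3,3,3),\qquad c(1)=\tfrac1{24}(0,4,9,1,9,1).$$
The posterior is $\frac34|0\rangle+\frac14|1\rangle$. By symmetry, the second update also has a classical explanation on its own.

### 3.2 Telling Pearl from Jeffrey

Jacobs [10] asks whether the two rules can be distinguished empirically. One mathematical version of that question needs only a single update. As in [10, Remark 1], use the same numbers $\tau$ as a predicate for Pearl and as a distribution for Jeffrey. Call $\tau$ *decisive* for $v$ if no $v'\neq v$ is both the Pearl response of some learner predicting $v$ and the Jeffrey response of some learner predicting $v$.

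**Proposition 3.** *The evidence $\tau$ is decisive for $v$ if and only if it is proportional to $v/(1-t+tv)$ for some $t\in[0,1]$.*

**Proof.** Both responses have the form $Mh$ with $v\models h=1$. Here $h$ is a positive multiple of $\tau$ for Pearl, and $h=\tau/v$ for Jeffrey. The change of prediction is $\Delta=(M-vv^T)h$. The matrix $M-vv^T$ is the Gram matrix of the $A_y-v(y)S$, so $h^T\Delta>0$ unless $\Delta=0$.

The stated condition says that $t\tau+(1-t)\tau/v$ is constant. Since $\mathbf 1^T\Delta=0$, it prevents $\tau^T\Delta$ and $(\tau/v)^T\Delta$ from both being positive.

If the condition fails, Gordan's alternative gives a $\Delta$ with $\mathbf 1^T\Delta=0$ for which both are positive. Take a uniform prior on two states, with outputs $v\pm\epsilon\Delta$. Its prediction changes by $\epsilon^2(h^T\Delta)\Delta$. Suitable small values of $\epsilon$, one for each rule, give the same non-zero change. ∎

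## 4 Two updates, revealing eigenvalues

### 4.1 Equality in the divergence argument

In [10] the decrease of divergence follows, by Jensen's inequality, from $\sum_y\tau(y)v(y)/v'(y)\le1$. We need the exact deficit in this inequality.

**Lemma 4.** *Consider a learner as in Lemma 1.*

1. *Let $h=\tau/v$ and $v'=Mh$. Put $r=v/v'$ on the support of $\tau$. With all sums over that support,*
$$1-\sum_y\tau(y)r(y)=\Big\|S-\sum_yh(y)r(y)A_y\Big\|^2+\frac12\sum_{y,z}M_{yz}h(y)h(z)\big(r(y)-r(z)\big)^2.$$
2. *Let $F\subseteq Y$, and put $x_y=(M\mathbf 1_F)(y)/v(y)$ for $y\in F$. Suppose $\sum_{y\in F}v(y)/x_y=1$. Then there is a sharp test $(P_x)$, indexed by the values of the $x_y$ and commuting with $S$, such that*
$$\sum_{y\in F,\;x_y=x}A_y=x\,SP_x .$$

**Proof.** On the support of $\tau$ we have $v'(y)\ge M_{yy}h(y)>0$, so $r$ is defined. Write $s=\sum_y\tau(y)r(y)$ and $T=\sum_yh(y)r(y)A_y$. Then $\|S\|^2=1$ and $\langle S,T\rangle=s$, so the first term on the right is $1-2s+\|T\|^2$. Also
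$$\sum_{y,z}M_{yz}h(y)h(z)r(y)^2=\sum_yh(y)v'(y)r(y)^2=s,$$
so the second term is $s-\|T\|^2$. This proves point 1.

For point 2 take $\tau=v|_F$. Then $h(y)r(y)=1/x_y$, and the left side is zero. Hence $\sum_{y\in F}A_y/x_y=S$, and $M_{yz}=0$ for $y,z\in F$ with $x_y\ne x_z$. Group the outcomes by the value of $x_y$ and apply Lemma 2. ∎

### 4.2 Horn's problem

Split $Y$ into events $F_1,F_2,F_3$, and let $v_j$ be the response to $v|_{F_j}$. Since $v=\sum_jv(F_j)\,v_j$, a record of two of these updates determines the third.

Let $\mu_1,\mu_2,\mu_3$ be distributions on the positive reals, with rational probabilities, whose means $m_j$ add up to 1. Take $F_j=\{(j,x)\mid\mu_j(x)>0\}$.

**Theorem 2.** *There is a learner with*
$$v(j,x)=x\,\mu_j(x)\qquad\text{and}\qquad v_j(j,x)=x^2\mu_j(x)/m_j\qquad\text{for all }(j,x)\in Y$$
*if and only if there are Hermitian matrices with $C_1+C_2+C_3=I$ whose eigenvalue distributions are $\mu_1,\mu_2,\mu_3$. The learner can be classical if and only if the matrices can be diagonal.*

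The existence of such matrices is Horn's problem [6], here with the size left free.

**Proof.** Given the matrices, with eigenprojections $P_{j,x}$, take $\sigma$ proportional to $I$ and $E_{j,x}=xP_{j,x}$.

Conversely, given the learner, Lemma 4(2) applies to each $F_j$, with $x_{(j,x)}=x$. So $A_{j,x}=xSP_{j,x}$ for three sharp tests commuting with $S$. The matrices $C_j=\sum_x xP_{j,x}$ add up to $I$, and $\operatorname{tr}(S^2P_{j,x})=\mu_j(x)$.

Thus $(\mu_1,\mu_2,\mu_3)$ is a convex combination of the triples of eigenvalue distributions found on the eigenspaces of $S$. All these probabilities are rational, so the weights may be chosen rational too. A direct sum of the restrictions, with suitable multiplicities, has the required distributions. Both constructions preserve diagonality. ∎

**Example 3.** The record in Example 1 has the form of Theorem 2, with $\mu_j=\frac12|\frac12\rangle+\frac12|\frac16\rangle$ for each $j$. No three numbers from $\{\frac12,\frac16\}$ add up to 1, so no classical learner explains both updates.

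A two-dimensional quantum learner does. Take three traceless $2\times2$ reflections with $R_1+R_2+R_3=0$, so that $\operatorname{tr}(R_iR_j)=-1$ for $i\ne j$. The learner built from $C_j=\frac13I+\frac16R_j$ gives exactly the gambler's answers.

## 5 Three updates, beyond decidability

Whether a rational record has a classical explanation is decidable for any number of updates. By Carathéodory's theorem $|Y|^2$ internal states suffice, and then Tarski's decision procedure applies. For quantum learners we have the following result, which is proved in the appendix.

**Theorem 3.** *There is no algorithm that decides, given a record of three updates with rational entries, whether some learner explains it. This remains so if the first two pieces of evidence are $v|_{F_1}$ and $v|_{F_2}$ for disjoint events $F_1,F_2$. It also remains so if the learner's prior must be proportional to $I$.*

For a prior proportional to $I$ one has $\sqrt\sigma E_y\sqrt\sigma=\sqrt{E_y}\,\sigma\sqrt{E_y}$. The last version of the theorem is therefore independent of the choice between these two forms of quantum conditioning.

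**Remark 1.** In each fixed dimension the existence of a learner is decidable, again by Tarski's procedure. So the dimension needed to explain three updates has no computable bound in terms of the record. Moreover, the explainable records can be enumerated, and hence the unexplainable ones cannot. Any effective list of checkable laws, valid for all learners, is therefore obeyed by some record of three updates that no learner explains.

## 6 Concluding remarks

The increase of validity and the decrease of divergence are laws that hold whatever the inside of the learner looks like. For one update a complete criterion exists. For three updates of a quantum learner no computable criterion exists, and the proof grows out of the inequality that gives the decrease of divergence.

We have not determined whether the problem is decidable for exactly two updates. Theorem 3 also concerns exact records and finite-dimensional learners only. We make no claim about approximate explanations.

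## References

1. A. Berman and R. Grone. Bipartite completely positive matrices. *Math. Proc. Cambridge Philos. Soc.* 103, 1988.
2. F. Buscemi. Witnessing quantum Bayesian inference beyond classical learning. arXiv:2610.09293, 2026.
3. R. Cleve and R. Mittal. Characterization of binary constraint system games. *ICALP*, 2014.
4. S. Friedland and S. Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Math. J.* 42, 1975.
5. H. Fu, C. A. Miller and W. Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087.
6. W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.* 37, 2000.
7. G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review* 15, 1973.
8. P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144, 1969.
9. B. Jacobs. The mathematics of changing one's mind, via Jeffrey's or via Pearl's update rule. *J. Artif. Intell. Res.* 65, 2019.
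10. B. Jacobs. Learning from what's right and learning from what's wrong. *MFPS*, 2021. arXiv:2112.14045.
11. Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP\* = RE. arXiv:2001.04383.
12. N. Katz. *Rigid Local Systems*. Princeton University Press, 1996.
13. M. Laurent and T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM J. Optim.* 25, 2015.
14. M. Leifer and R. Spekkens. Towards a formulation of quantum theory as a causally neutral theory of Bayesian inference. *Phys. Rev. A* 88, 2013.
15. L. Mančinska, J. Prakash and C. Schafhauser. Constant-sized robust self-tests for states and measurements of unbounded dimension. *Commun. Math. Phys.*, 2024.
16. S. Murk, I. Tan, F. Müller and D. Šafránek. Connecting quantum tomography and quantum retrodiction. arXiv:2606.23777, 2026.
17. C. Pinzón and C. Palamidessi. Jeffrey's update rule as a minimizer of Kullback-Leibler divergence. arXiv:2502.15504, 2025.
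18. L. Rayo and I. Segal. Optimal information disclosure. *J. Political Economy* 118, 2010.
19. J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. *Math. Program.* 162, 2017.
20. W. Slofstra. The set of quantum correlations is not closed. *Forum Math. Pi* 7, 2019. Numbering as in arXiv:1703.08618.

## A Appendix

We prove Theorem 3 by four reductions. They lead from equations between unitaries to signed triangles, then to eigenvalue distributions, then to a system of many tests, and finally to a record. The one non-elementary input is the following theorem of Slofstra [20, Cor. 1.4], in the operator form given by [3] and [20, Thm. 3.2].

**Theorem 4 (Slofstra).** *Given a finite system of linear equations over $\mathbb Z_2$, it is undecidable whether its variables can be assigned unitary matrices, of a common finite size $\ge 1$, such that the following hold. Each matrix has square $I$. Variables in a common equation commute. The product of the variables in an equation with right-hand side $b$ is $(-1)^bI$.*

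We use only that each condition says that a non-empty word in the variables and their inverses equals $\pm I$, and that each variable occurs in some condition.

### Signed triangles

A *signed complex* has vertices $1,\dots,n$ and a non-empty collection of three-element sets $J$ of vertices, called triangles, each with a sign $\varepsilon_J=\pm1$. Its edges are the two-element subsets of triangles, and we require the resulting graph to be connected. A *solution* assigns unitaries $U_{ij}=U_{ji}^*$, of a common finite size $\geq1$, to the edges, such that
$$U_{ij}U_{jk}U_{ki}=\varepsilon_JI\qquad\text{for each triangle }J=\{i,j,k\}.$$

**Lemma 5.** *It is undecidable whether a signed complex has a solution.*

**Proof.** This is the usual triangulation of a group presentation. Take a base vertex and, for each variable, a cycle of length three through it. The variable stands for the product of the unitaries along its cycle.

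A condition "word $=\varepsilon I$" gives a closed walk $i_0,\dots,i_m=i_0$ with $m\ge3$. Add new vertices $o,j_0,\dots,j_{m-1}$, put $j_m=j_0$, and add the triangles
$$\{i_l,i_{l+1},j_l\},\qquad\{i_{l+1},j_l,j_{l+1}\},\qquad\{j_l,j_{l+1},o\}\qquad(0\le l<m).$$
Give $\{i_m,j_{m-1},j_m\}$ the sign $\varepsilon$, and the others the sign $+1$. Write $G_l=U_{i_0i_1}\cdots U_{i_{l-1}i_l}$, with $G_0=I$.

In a solution, the unitaries $W_l=U_{oj_l}U_{j_li_l}$ satisfy $W_lU_{i_li_{l+1}}=W_{l+1}$, except for a factor $\varepsilon$ at the last step. As $W_m=W_0$, this gives $G_m=\varepsilon I$.

Conversely, suppose $G_m=\varepsilon I$. Put $U_{j_li_l}=G_l$ and $U_{j_li_{l+1}}=G_{l+1}$ for $0\le l<m$, and put $I$ on the edges between new vertices. All new triangles are then satisfied. ∎

### Eigenvalue distributions

Fix a signed complex. A *face* is a triangle or a single vertex, and vertices get the sign $+1$.

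The ellipse $\alpha^2+2\beta^2=\frac{75}{16}$ contains $(\frac54,\frac54)$, so its rational points are dense in it. We can thus find rationals $\alpha,\beta>0$ and $\delta$ with
$$0<|\delta|<1/n,\qquad \alpha^2=\tfrac{25}{16}+3\delta,\qquad\beta^2=\tfrac{25}{16}-\tfrac32\delta .$$
For each face $J$ define a distribution on $\mathbb Q$ by
$$\rho_J=\sum_\pm\Big(\tfrac1{2n}\big|{\pm\tfrac54}\big\rangle+\tfrac{n-1}{2n}\big|{\pm1-\tfrac34}\big\rangle\Big)\qquad\text{for a vertex,}$$
$$\rho_J=\sum_\pm\Big(\tfrac1{2n}\big|{\pm\alpha}\big\rangle+\tfrac2{2n}\big|{\pm\beta}\big\rangle+\tfrac{n-3}{2n}\big|{\pm1-\tfrac34\varepsilon_J}\big\rangle\Big)\qquad\text{for a triangle.}$$
Each $\rho_J$ has second moment $\frac{25}{16}$. Also put $\pi=\frac12|0\rangle+\sum_{i=1}^n\frac1{2n}|i\rangle$.

Let $T$ be positive definite with $\operatorname{tr}T^2=1$. Then $\omega(Z)=\operatorname{tr}(T^2Z)$ is a faithful trace on the matrices that commute with $T$. The *law* of such a Hermitian matrix gives each eigenvalue the $\omega$-value of its eigenprojection.

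A *spectral solution* consists of such a $T$, together with a sharp test $P_0,\dots,P_n$ and a reflection $R$ that commute with $T$. It must satisfy two conditions.

- For all $i$, we have $\omega(P_i)=\pi(i)$ and $\omega(P_iR)=0$.
- For each face $J$, the matrix $Z_J=R+\frac34\varepsilon_JD_J$ has law $\rho_J$. Here $P_J=\sum_{i\in J}P_i$ and $D_J=2P_J-I$.

The next lemma rests on the familiar geometry of two subspaces [8].

**Lemma 6.** *A signed complex has a solution if and only if it has a spectral solution. In that case $T$ can be taken proportional to $I$.*

**Proof.** Take a solution of size $r$. Let $G$ be the Hermitian $n\times n$ block matrix with blocks $\delta U_{ij}$ on the edges and zero elsewhere. Its operator norm is at most $(n-1)|\delta|<1$. Put
$$R=\begin{pmatrix}G&\sqrt{I-G^2}\\ \sqrt{I-G^2}&-G\end{pmatrix}.$$
Let $P_1,\dots,P_n$ project onto the blocks of the first half, and $P_0$ onto the second half. Take $T=I/\sqrt{2nr}$. The first condition holds.

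The compression of $R$ to the range of $P_J$ is zero for a vertex. For a triangle, the product of the unitaries $\varepsilon_JU_{ij}$ around $J$ is $I$, so changes of basis in the three blocks turn each of them into $I$. The compression therefore has eigenvalues $2\varepsilon_J\delta$ and $-\varepsilon_J\delta$, with multiplicities $r$ and $2r$.

Choose an orthonormal eigenbasis of the compression. A basis vector $\xi$ with eigenvalue $\lambda$ spans, together with $R\xi$, a plane that is invariant under $R$ and $D_J$. These planes are mutually orthogonal. On each of them $R$ and $D_J$ are traceless, and $Z_J$ has eigenvalues $\pm(\frac{25}{16}+\frac32\varepsilon_J\lambda)^{1/2}$. On the complement of the planes, $D_J=-I$ and $R$ is again traceless. Hence $Z_J$ has law $\rho_J$.

Conversely, take a spectral solution and a face $J$. The matrix $K=\frac12(RD_J+D_JR)$ commutes with $R$ and $D_J$, and
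$$KP_J=P_JRP_J,\qquad Z_J^2=\tfrac{25}{16}I+\tfrac32\varepsilon_JK .$$
Let $e$ be the spectral projection of $K$ for its eigenvalues other than $\pm1$. By the form of $\rho_J$, these eigenvalues are $0$ for a vertex, and $2\varepsilon_J\delta$ and $-\varepsilon_J\delta$ for a triangle. Moreover $\omega(e)=|J|/n=2\omega(P_J)$.

The matrix $R-KD_J$ anticommutes with $D_J$. Its square is $I-K^2$, so it is invertible on the range of $e$. Since $\omega$ is a trace, $\omega(D_Je)=0$. Thus $\omega(P_Je)=\frac12\omega(e)=\omega(P_J)$, and faithfulness gives $P_J\le e$.

For vertices this shows that $P_iRP_i=0$. For a triangle $J=\{i,j,k\}$, consider $P_J+\varepsilon_J\delta^{-1}P_JRP_J$ on the range of $P_J$. Its eigenvalues lie in $\{0,3\}$ and its diagonal blocks are identities. Its rank is therefore $(r_i+r_j+r_k)/3$, where $r_i=\operatorname{rank}P_i\geq1$.

Factor it as $V^*V$, where $V=(V_i\;V_j\;V_k)$ maps to a space of this dimension. The three blocks are isometries. So none of $r_i,r_j,r_k$ exceeds their average, and the three blocks are unitary. Hence
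$$U_{ij}:=\delta^{-1}P_iRP_j=\varepsilon_JV_i^*V_j$$
is unitary between the ranges of $P_j$ and $P_i$, and $U_{ij}U_{jk}U_{ki}=\varepsilon_JI$. By connectedness $r_1=\dots=r_n$, so we have a solution. ∎

### Many tests from three updates

We use a triple of matrices that is determined by its eigenvalues. The formulas are the classical ones for a rank-one perturbation [7]. The rigidity is an additive relative of that of hypergeometric local systems [12]. Forcing a matrix algebra through a linear relation between projections is also known from self-testing [15].

Let $N\ge1$ and $d=N+1$, and let the indices $a,b$ range over $0,\dots,N$. For rational $0<\theta<1$ define
$$\Lambda=\operatorname{diag}(0,\dots,N),\qquad w_a=\Big(\theta\prod_{b\ne a}\frac{b+\theta-a}{b-a}\Big)^{1/2}>0,\qquad \Gamma=\Lambda+ww^T .$$
Comparing residues gives
$$1-\sum_a\frac{w_a^2}{t-a}=\prod_b\frac{t-b-\theta}{t-b}. \tag{2}$$
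So $\Gamma$ has the eigenvalues $b+\theta$, with unit eigenvectors $u_b$ proportional to $\big(w_a/(b+\theta-a)\big)_a$. Taking traces gives $w^Tw=d\theta$.

The numbers $H_{ab}=(u_b)_a^2$ are positive and rational. As $\theta\to0$ we have $\Gamma\to\Lambda$, and so $H\to I$. We search for and fix a $\theta$ for which $(H_{ab})_{a,b\ge1}$ is invertible.

The matrices
$$C_1=\tfrac13I+\tfrac1{3d}\Lambda,\qquad C_2=\tfrac13I-\tfrac1{3d}\Gamma,\qquad C_3=\tfrac13I+\tfrac1{3d}ww^T$$
are positive definite and add up to $I$. Write $\Pi_\ell$ for their $2d+2$ eigenprojections and $x_\ell$ for the corresponding eigenvalues. The indices are as follows.

- For $C_1$ we use $\ell=a$, with $\Pi_a=e_ae_a^T$.
- For $C_2$ we use $\ell=b'$, with $\Pi_{b'}=u_bu_b^T$.
- For $C_3$ we use $\ell=\top,\bot$, with $\Pi_\top=ww^T/(d\theta)$ and $\Pi_\bot=I-\Pi_\top$.

All the numbers $x_\ell$ and $\operatorname{tr}(\Pi_\ell\Pi_m)$ are rational.

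A *system* gives, for each index $\ell$ of the form $a$ or $b'$, a rational distribution $\mu_\ell$ and two rational-valued functions $f_\ell,g_\ell$ on its support. A *realisation* consists of a positive definite $T$ and positive semidefinite $B_{\ell,s}$, for $s$ in the support of $\mu_\ell$, such that
$$\sum_sB_{\ell,s}=T,\qquad\langle B_{\ell,s},T\rangle=\mu_\ell(s),\qquad\langle B_{\ell,s},\Theta_\ell\rangle=\mu_\ell(s)\,g_\ell(s). \tag{3}$$
Here we write $B_\ell(f)=\sum_sf(s)B_{\ell,s}$ and
$$\Theta_a=B_a(f_a)+\sum_bH_{ab}B_{b'}(f_{b'}),\qquad\Theta_{b'}=B_{b'}(f_{b'})+\sum_aH_{ab}B_a(f_a).$$
Note that (3) implies $\operatorname{tr}T^2=1$.

**Proposition 7.** *From a system one can compute a rational record of three updates that has an explanation if and only if the system has a realisation. Its first two pieces of evidence come from disjoint events. A realisation with $T$ proportional to $I$ gives a prior proportional to $I$.*

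**Proof.** *The record.* For $\ell=\top,\bot$, let $\mu_\ell$ be a point distribution, and put $f_\ell=0$ and $g_\ell=\sum_m\operatorname{tr}(\Pi_\ell\Pi_m)(\mu_m\models f_m)$. Any realisation extends to these two indices by $B_{\ell,s}=T$. Then (3) holds for all indices, with $\Theta_\ell=\sum_m\operatorname{tr}(\Pi_\ell\Pi_m)B_m(f_m)$.

Let $Y$ consist of all pairs $(\ell,s)$ with $\mu_\ell(s)>0$. Let $F_j$ contain those for which $\ell$ belongs to $C_j$. Put $h(\ell,s)=f_\ell(s)/x_\ell$. We prescribe
$$\begin{aligned}
(M\mathbf 1)(\ell,s)&=\tfrac{x_\ell}{d}\,\mu_\ell(s)\operatorname{tr}\Pi_\ell\;=:\;v(\ell,s),\\
(M\mathbf 1_{F_j})(\ell,s)&=\tfrac{x_\ell}{d}\,\mu_\ell(s)\operatorname{tr}(\Pi_\ell C_j)\qquad(j=1,2,3),\\
(Mh)(\ell,s)&=\tfrac{x_\ell}{d}\,\mu_\ell(s)\,g_\ell(s).
\end{aligned} \tag{4}$$
The vector $v$ is a distribution with full support. The equation for $j=3$ follows from those for $\mathbf 1$, $\mathbf 1_{F_1}$ and $\mathbf 1_{F_2}$.

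Choose a rational $\eta>0$ so small that $q=\frac12+\eta h$ takes values in $(0,1)$. Then (4) amounts to prescribing $v$ and the responses to $v|_{F_1}$, $v|_{F_2}$ and $v|_q$. This is our record.

If a prescribed response fails to be a distribution, the next step shows that there is no realisation. In that case we output a fixed unexplainable record instead, for instance one that answers its third evidence $\tau_3=v$ with $v_3\ne v$.

*From a realisation to a learner.* Put
$$A_{\ell,s}=d^{-1/2}\,x_\ell\,\Pi_\ell\otimes B_{\ell,s}. \tag{5}$$
Then $S=d^{-1/2}I\otimes T$, and
$$\sum_{y\in F_j}A_y=d^{-1/2}C_j\otimes T,\qquad\sum_yh(y)A_y=d^{-1/2}\sum_m\Pi_m\otimes B_m(f_m).$$
So (3) gives (4).

*From a learner to a realisation.* Suppose a learner satisfies (4). For $y=(\ell,s)\in F_j$ we have $(M\mathbf 1_{F_j})(y)=x_\ell v(y)$. The sum of $v(\ell,s)/x_\ell$ over $F_j$ is $\operatorname{tr}(I)/d=1$. Lemma 4(2) thus gives three sharp tests, with members $\hat\Pi_\ell$ commuting with $S$, such that
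$$\sum_sA_{\ell,s}=x_\ell S\hat\Pi_\ell,\qquad\text{and hence}\qquad\operatorname{tr}(S^2\hat\Pi_\ell)=\operatorname{tr}(\Pi_\ell)/d. \tag{6}$$

Let $\mathcal K$ be the range of $\hat\Pi_\top$, and let $V$ be $\sqrt{d\theta}$ times the inclusion of $\mathcal K$. Put $\hat\Lambda=\sum_aa\hat\Pi_a$ and $\hat\Gamma=\sum_b(b+\theta)\hat\Pi_{b'}$. Summing the first equation of (6) over $\ell$ gives $\sum_\ell x_\ell\hat\Pi_\ell=I$, which says that
$$\hat\Gamma=\hat\Lambda+VV^*.$$

A vector $\xi$ in the range of $\hat\Pi_{b'}$ satisfies $\xi=(b+\theta-\hat\Lambda)^{-1}VV^*\xi$. So $V^*$ maps that range injectively into the space of fixed vectors of $V^*(b+\theta-\hat\Lambda)^{-1}V$. All these maps respect the eigenspaces of $S$. On each eigenspace, the rank of $\hat\Pi_{b'}$ is therefore at most that of $\hat\Pi_\top$. Both projections have weight $1/d$ in (6), so the ranks agree on every eigenspace. Hence every vector of $\mathcal K$ is fixed, that is,
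$$\sum_a\frac{V^*\hat\Pi_aV}{b+\theta-a}=I_{\mathcal K}\qquad\text{for all }b.$$

The Cauchy matrix $\big(1/(b+\theta-a)\big)$ is invertible, and by (2) the matrices $w_a^2I_{\mathcal K}$ solve these equations. So $V^*\hat\Pi_aV=w_a^2I_{\mathcal K}$. Thus $V_a=\hat\Pi_aV/w_a$ is an isometry from $\mathcal K$ into the range of $\hat\Pi_a$. It is onto, by the same comparison of weights.

The unitary $e_a\otimes\xi\mapsto V_a\xi$ now identifies the learner's space with $\mathbb C^d\otimes\mathcal K$. Under this identification,
$$\hat\Lambda=\Lambda\otimes I,\qquad VV^*=ww^T\otimes I,\qquad S=d^{-1/2}I\otimes T,$$
where $T=\sqrt d\,S|_{\mathcal K}$. Hence $\hat\Pi_\ell=\Pi_\ell\otimes I$ for all $\ell$.

For $\ell=a$ or $\ell=b'$, the projection $\Pi_\ell$ has rank one, and $0\le A_{\ell,s}\le x_\ell S\hat\Pi_\ell$. So $A_{\ell,s}$ has the form (5), with positive semidefinite $B_{\ell,s}$ that add up to $T$. For $\ell=\top,\bot$ this form is immediate from (6). The first and last lines of (4) now give the remaining equations of (3). ∎

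### The system of a signed complex

Let $J_1,\dots,J_N$ be the faces of the complex, and use the matrices above for this $N$. For $a\ge1$ define $\phi_a\colon\{0,\dots,n\}\to\mathbb Q$ to be $\frac34\varepsilon_{J_a}$ on $J_a$ and $-\frac34\varepsilon_{J_a}$ elsewhere. Then $Z_{J_a}=R+\sum_i\phi_a(i)P_i$.

By the choice of $\theta$, there are rational-valued functions $k_1,\dots,k_N$ on $\{0,\dots,n\}$ with
$$\sum_{b\ge1}H_{ab}\,k_b=H_{a0}\,\phi_a\qquad(a\ge1). \tag{7}$$
Choose an integer $L$ with $H_{0b}L>4\max_i|k_b(i)|$ for all $b\ge1$. Write $\iota$ for the function $s\mapsto s$. Our system is the following.

| index $\ell$ | $\mu_\ell$ | $f_\ell(s)$ | $g_\ell(s)$ |
|---|---|---|---|
| $0$ | $\pi$ | $Ls$ | $Ls+\sum_{b\ge1}H_{0b}k_b(s)$ |
| $b'$, for $b\ge1$ | $\pi$ | $k_b(s)$ | $k_b(s)+H_{0b}Ls$ |
| $0'$ | uniform on $\{-1,1\}$ | $s$ | $s+H_{00}L\,(\pi\models\iota)$ |
| $a$, for $a\ge1$ | $\rho_{J_a}$ | $0$ | $H_{a0}\,s$ |

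The first two rows will give copies of the test $(P_i)$, the third will give $R$, and the fourth will measure the $Z_J$.

**Proposition 8.** *This system has a realisation if and only if the complex has a spectral solution, and the same $T$ can be used for both.*

**Proof.** Given a spectral solution, put $B_{0,i}=B_{b',i}=TP_i$ for $b\ge1$, and $B_{0',s}=\frac12T(I+sR)$. For $a\ge1$, let $B_{a,s}$ be $T$ times the eigenprojection of $Z_{J_a}$ for the eigenvalue $s$. By (7) we have $\Theta_a=H_{a0}TZ_{J_a}$ for $a\geq1$, which gives (3) for the fourth row. The other rows follow by substitution, using $\omega(P_iR)=0$ and its consequence $\omega(R)=0$.

Conversely, take a realisation. The first two equations of (3) give
$$\mathcal E_\ell(f,g):=(\mu_\ell\models fg)-\langle B_\ell(f),B_\ell(g)\rangle=\tfrac12\sum_{s,t}\langle B_{\ell,s},B_{\ell,t}\rangle\big(f(s)-f(t)\big)\big(g(s)-g(t)\big).$$
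So $\mathcal E_\ell(\iota,\iota)\ge0$. If it is zero, then by Lemma 2 the family $(B_{\ell,s})_s$ is $T$ times a sharp test commuting with $T$. We now use the last equation of (3), one row at a time.

*Index $b'$, for $b\ge1$.* Multiply the equation by $s$ and sum over $s$. This gives
$$\mathcal E_{b'}(\iota,k_b)+H_{0b}L\Big((\pi\models\iota^2)-\langle B_{b'}(\iota),B_0(\iota)\rangle\Big)=0,$$
or equivalently
$$\mathcal E_{b'}(\iota,k_b)+\tfrac12H_{0b}L\Big(\mathcal E_{b'}(\iota,\iota)+\mathcal E_0(\iota,\iota)+\|B_{b'}(\iota)-B_0(\iota)\|^2\Big)=0 .$$
Integers satisfy $|s-t|\le(s-t)^2$, so $|\mathcal E_{b'}(\iota,k_b)|\le2\max_i|k_b(i)|\cdot\mathcal E_{b'}(\iota,\iota)$. By the choice of $L$, all three terms in the large bracket vanish. Thus $B_{0,i}=TP_i$ and $B_{b',i}=TP_i'$ for sharp tests with $\sum_iiP_i=\sum_iiP_i'$. By uniqueness of spectral projections, $P'_i=P_i$.

*Index $0$.* All terms of the equation now cancel except one, which gives $\langle TP_i,B_{0'}(\iota)\rangle=0$ for every $i$.

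*Index $0'$.* Multiply by $s$ and sum. The previous step removes the cross term and leaves $\|B_{0'}(\iota)\|^2=1$. So $\mathcal E_{0'}(\iota,\iota)=0$, and $B_{0'}(\iota)=TR$ for a reflection $R$ commuting with $T$. The previous step now reads $\omega(P_iR)=0$. Also $\omega(P_i)=\pi(i)$, by (3).

*Index $a\ge1$.* Write $Z=Z_{J_a}$. By (7), $\Theta_a=H_{a0}TZ$. Multiplying by $s$ and summing gives
$$\langle B_a(\iota),TZ\rangle=(\rho_{J_a}\models\iota^2)=\tfrac{25}{16}.$$
Since $\omega(P_iR)=0$, we also have $\|TZ\|^2=\omega(Z^2)=1+\frac9{16}=\frac{25}{16}$. Therefore
$$\|B_a(\iota)-TZ\|^2+\mathcal E_a(\iota,\iota)=\tfrac{25}{16}-2\cdot\tfrac{25}{16}+\tfrac{25}{16}=0.$$
So $B_{a,s}=TQ_s$ for a sharp test with $Z=\sum_ssQ_s$. By (3), $\omega(Q_s)=\rho_{J_a}(s)$. Thus $Z$ has law $\rho_{J_a}$, and we have a spectral solution. ∎

**Proof of Theorem 3.** Given a signed complex, compute its system, and then the record of Proposition 7. By Lemma 6 and Propositions 7 and 8, this record has an explanation if and only if the complex has a solution. In that case it has an explanation with prior proportional to $I$. The record is rational, and its first two pieces of evidence come from disjoint events. An algorithm for any of the problems in Theorem 3 would therefore contradict Lemma 5. ∎
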